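# Testing the number of nodes in overparametrized hierarchical Archimedean copulas

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchical Archimedean copula (HAC) is overparametrized when some of its nodes have the same parameter as their parent. Existing likelihood ratio tests ask whether specified nodes are redundant, and their null distribution depends on the Fisher information and on the status of the other nodes. We ask instead *how many* nodes are redundant. In the Gaussian limit experiment, we prove that the likelihood ratio statistic for "at least $k$ nodes are redundant" is stochastically bounded by the equal mixture of $\chi^2_{k-1}$ and $\chi^2_k$. This holds for every tree, every information matrix and every position of the remaining parameters, and it is sharp over information matrices. The bound extends to all hypotheses formed by unions and intersections of node collapses, with $k$ replaced by a combinatorial index, and it is then sharp within a factor of two. We deduce uniformly valid asymptotic tests, and a confidence bound for the number of nodes, that need no estimate of the information. These require a fixed tree, known margins and regularity conditions, which we verify for Frank and Ali–Mikhail–Haq HACs on compact parameter sets. We also show that backward elimination respects the bound at fixed parameter values, but can violate it near the boundary for some information matrices.

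## 1 Introduction

Hierarchical Archimedean copulas (Joe, 1997) describe dependence through a tree with one parameter per node. A tree chosen generously will contain nodes that the true distribution does not need. Perreault, Tang, Pan and Reid (2024) treat the removal of such nodes as a testing problem on the boundary of a cone. They represent the limit of the likelihood ratio statistic through Gaussian projections, and evaluate it for trees with two or three nodes. The main obstacle in larger trees is that untested nodes may also be redundant. For $q$ such nodes, they suggest running $2^q$ tests or using a plug-in approximation.

We study a question that does not single out any node: how many nodes does the distribution have? The null hypothesis that at least $k$ nodes are redundant is a nonconvex union of faces, and every node is a potential nuisance. Our main result, Theorem 1, shows that this hypothesis nevertheless has $k$ degrees of freedom, however large the tree. The theorem also identifies the worst-case degrees of freedom of every other structural hypothesis considered by Perreault et al.

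### 1.1 Hierarchical Archimedean copulas

Fix a rooted tree with $d$ leaves in which every internal node has at least two children. Each internal node $v$ carries the Archimedean copula $\psi_{\theta_v}\{\sum_i\psi_{\theta_v}^{-1}(u_i)\}$, with generators from a single one-parameter family. Composing these along the tree gives the HAC $C_\theta$, with density $c_\theta$.

Let $\mathcal E$ be the set of internal nodes other than the root, and put $m=|\mathcal E|$ and $p=m+1$. The *gap* of $e\in\mathcal E$ is its parameter minus that of its parent. The nesting condition requires all gaps to be nonnegative. A node with zero gap can be collapsed into its parent without changing the copula, and we call it *redundant*. Taking the root parameter and the gaps as coordinates, the parameter space $\boldsymbol\Theta$ is a subset of
$$
\mathcal A=\{z\in\mathbb R^p: z_e\ge0\text{ for all }e\in\mathcal E\}.
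$$
For $z\in\mathcal A$, write $B(z)=\{e\in\mathcal E:z_e=0\}$.

A *structural hypothesis* is a nonempty family $\mathcal H$ of nonempty subsets of $\mathcal E$ that is closed under taking supersets. It asserts that the true parameter $\vartheta$ lies in $\boldsymbol\Theta_\circ=\boldsymbol\Theta\cap\mathcal A_\circ$, where
$$
\mathcal A_\circ=\{z\in\mathcal A:B(z)\in\mathcal H\}.
$$
These are exactly the hypotheses built from single collapses by unions and intersections. Define the *index* of $\mathcal H$ by
$$
\kappa=1+\max\{|B|:B\subseteq\mathcal E,\ B\notin\mathcal H\}.
$$
Thus $\kappa$ is the smallest number such that collapsing any $\kappa$ nodes makes the hypothesis true. The *counting hypothesis* $\mathcal H_k=\{B:|B|\ge k\}$, for $1\le k\le m$, has index $k$.

### 1.2 Objectives and paper organization

Let $\ell_n$ be the log-likelihood of $n$ observations. We seek critical values for
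$$
L_n=2\Big\{\max_{\boldsymbol\Theta}\ell_n-\max_{\boldsymbol\Theta_\circ}\ell_n\Big\}
$$
that depend on $\mathcal H$ alone. They should remain valid when some gaps are positive but too small to detect.

Two extreme cases are known. The hypothesis $\mathcal H_m$ is covered by the bound of Perlman (1969), tabulated by Kodde and Palm (1986). The hypothesis $\mathcal H_1$ is covered by the supporting-hyperplane argument of Sasabuchi (1980), and Corollary 3 of Perreault et al. (2024) is its case $m=2$ at a fixed parameter. Concordet (2026) proves the analogue of the case $k=1$ for semidefinite rank constraints, and treats higher coranks when the information is isotropic. For general nonconvex null hypotheses, the critical value at regular points can fail at singular ones (Drton, 2009).

Limit laws with boundary nuisance parameters are studied by Bertinelli Salucci (2026) and Lee et al. (2026). Uniformly valid procedures are given by Ketz (2018), Fry (2026) and Shedden and Ekvall (2026). These works test a parameter chosen in advance. We know of no earlier bound with $k$ degrees of freedom for the likelihood ratio test of $\mathcal H_k$ when $1<k<m$ and the information is arbitrary.

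Our proof adapts an idea of Klartag (2017). To prove a complex version of the waist inequality of Gromov (2003), he used the localization method of Eldan (2013) to split a Gaussian measure into low-dimensional ones centred on a complex variety. The new step here is geometric. We show that the set of observations whose fitted parameter satisfies the null can play the role of the variety.

Section 2 lists the assumptions, §3 gives the results and §4 discusses their scope. Proofs are in Appendix A, and Appendix B verifies the assumptions for two families. We write $\preceq$ for the usual stochastic order, and set $\pi_0=0$ and
$$
\pi_k(c)=\tfrac12\mathbb P(\chi^2_{k-1}>c)+\tfrac12\mathbb P(\chi^2_k>c),\qquad k\ge1,\ c\ge0,
$$
with $\chi^2_0=0$.

## 2 Assumptions

Theorems 1 and 3 concern the Gaussian experiment and need no assumption on copulas. The following conditions transfer them to HACs.

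**Assumptions A.** The tree is fixed and the observations are independent draws from $C_\vartheta$. The set $\boldsymbol\Theta$ consists of all parameters with nonnegative gaps whose node parameters lie in a compact interval $\Theta$, and each $C_\theta$, $\theta\in\boldsymbol\Theta$, is a copula. The true value belongs to a compact set $K\subset\boldsymbol\Theta$ on which all node parameters are interior to $\Theta$.

The set $K$ may contain parameters with zero or arbitrarily small gaps.

**Assumptions B.** The function $\ell_n$ is twice continuously differentiable on $\boldsymbol\Theta$. For each $\vartheta\in K$ there is a positive definite matrix $\Sigma=\Sigma_\vartheta$ such that, for every sequence $\vartheta_n\to\vartheta$ in $K$, the following hold under $\mathbb P_{\vartheta_n}$.

1. For every $\epsilon>0$, $\sup_{\|\theta-\vartheta\|\ge\epsilon}\{\ell_n(\theta)-\ell_n(\vartheta_n)\}\to-\infty$ in probability.
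2. $n^{-1/2}\nabla\ell_n(\vartheta_n)\rightsquigarrow\mathcal N(0,\Sigma^{-1})$.
3. For every $\epsilon_n\to0$, $\sup_{\|\theta-\vartheta\|\le\epsilon_n}\|n^{-1}\nabla^2\ell_n(\theta)+\Sigma^{-1}\|\to0$ in probability.

These are locally uniform versions of the classical conditions. Appendix B proves them, including the invertibility of the information, on every tree for Frank generators with $\Theta\subset(0,\infty)$ and for Ali–Mikhail–Haq generators with $\Theta\subset(0,1)$. For other families they remain assumptions, and we claim nothing where they fail.

## 3 Likelihood ratio tests

In the Gaussian experiment one observes $Z\sim\mathcal N(h,\Sigma)$ in $\mathbb R^p$, where any $p\ge m$ is allowed. The likelihood ratio statistic is
$$
L=\min_{z\in\mathcal A_\circ}q_Z(z)-\min_{z\in\mathcal A}q_Z(z),\qquad q_Z(z)=(Z-z)^\top\Sigma^{-1}(Z-z).
$$
For a HAC, $h_e$ represents $\sqrt n$ times the gap of node $e$.

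### 3.1 Test via a bound on the null distribution

**Theorem 1.** *Let $\mathcal H$ be a structural hypothesis of index $\kappa$, and let $c\ge0$.*

*(a) For every positive definite $\Sigma$ and every $h\in\mathcal A_\circ$,*
$$
\mathbb P(L>c)\le\pi_\kappa(c).
$$

*(b) The supremum of $\mathbb P(L>c)$ over these $\Sigma$ and $h$ is at least $\{\pi_\kappa(c)+\pi_{\kappa-1}(c)\}/2$. It equals $\pi_\kappa(c)$ if $\mathcal H$ has an inclusion-minimal member of size $\kappa$, and in particular for every counting hypothesis.*

It follows that $\chi^2_r$ critical values are valid at all levels and for all $\Sigma$ if and only if $r\ge\kappa$. Some examples are:

| Null hypothesis | $\kappa$ |
|---|---|
| Some node is redundant | $1$ |
| At least $k$ nodes are redundant | $k$ |
| At least $k$ nodes of a given set $U$ are redundant | $m-\lvert U\rvert+k$ |
| All nodes of a given nonempty set $J$ are redundant | $m$ |

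**Remark 1.** Write $L^J$ for the statistic in the last row and $L^{(k)}$ for the statistic of $\mathcal H_k$, so that $L^{(k)}=\min_{|J|=k}L^J$. The intersection–union argument (Berger, 1982) would bound this minimum by a single $L^J$. By part (b), however, each $L^J$ needs $m$ degrees of freedom in the worst case. The bound with $k$ degrees of freedom is a property of the minimum that its terms do not share.

**Theorem 2.** *Under Assumptions A and B, for every structural hypothesis of index $\kappa$ and every $c>0$,*
$$
\limsup_{n\to\infty}\ \sup_{\vartheta\in K\cap\boldsymbol\Theta_\circ}\mathbb P_\vartheta(L_n>c)\le\pi_\kappa(c).
$$

For $0<\alpha<1/2$, let $c_k$ solve $\pi_k(c_k)=\alpha$. At $\alpha=0.05$ the values $c_1,\dots,c_4$ are $2.706$, $5.138$, $7.045$ and $8.761$. The test that rejects when $L_n>c_\kappa$ uses only maximized log-likelihoods.

### 3.2 A confidence bound for the number of nodes

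The true copula has $p-|B(\vartheta)|$ nodes once its redundant ones are collapsed. As with partial conjunction tests (Benjamini and Heller, 2008), the tests of $\mathcal H_1,\dots,\mathcal H_m$ can be inverted without a multiplicity correction. Let $L_n^{(k)}$ be the statistic of $\mathcal H_k$, put $L_n^{(0)}=c_0=0$, and define
$$
\hat k_n=\max\{k:L_n^{(k)}\le c_k\}.
$$

**Corollary 1.** *Under Assumptions A and B,*
$$
\liminf_{n\to\infty}\ \inf_{\vartheta\in K}\mathbb P_\vartheta\{|B(\vartheta)|\le\hat k_n\}\ge1-\alpha .
$$
*Moreover, $\liminf_n\mathbb P_\vartheta\{\hat k_n=|B(\vartheta)|\}\ge1-\alpha$ for each fixed $\vartheta\in K$.*

Thus $p-\hat k_n$ is a uniform lower confidence bound for the number of nodes.

### 3.3 Bounds for a given information matrix, and backward elimination

Computing $L^{(k)}$ takes $\binom mk$ constrained fits. Backward elimination takes at most $km$. It starts from the empty set and, $k$ times, adds to the current set $J$ a node $e\notin J$ that minimizes $L^{J\cup\{e\}}$. Let $\tilde L^{(k)}\ge L^{(k)}$ be the final value, and let $\tilde L_n^{(k)}$ be its counterpart for HAC data.

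Let $\hat B$ be the set of nodes collapsed by the minimizer of $q_Z$ over $\mathcal A$. For $J\subseteq\mathcal E$, consider also the experiment with $h=0$ in which only the constraints in $J$ are imposed. Let $N_J$ be the number of nodes collapsed there, and let $\bar\chi_J^2$ be the statistic for testing that all nodes of $J$ are redundant. Given $N_J$, the law of $\bar\chi^2_J$ is $\chi^2_{|J|-N_J}$ (Kudô, 1963).

**Theorem 3.** *Fix $\Sigma$, a vector $h\in\mathcal A$ and a set $J\subseteq B(h)$ of size $k\ge1$.*

*(a) We have $N_J\preceq|\hat B|$, and*
$$
\mathbb P(L^{(k)}>0)\le\mathbb P(\bar\chi^2_J>0),\qquad \mathbb E L^{(k)}\le\mathbb E\bar\chi^2_J .
$$

*(b) If $h=0$, then conditionally on $\hat B$ we have $\tilde L^{(k)}\preceq\chi^2_{(k-|\hat B|)_+}$. Consequently $L^{(k)}\le\tilde L^{(k)}\preceq\bar\chi^2_J$.*

The first statement in (b) extends the conditional test of Susko (2013) to a union of faces. Its proof uses truncated chi-squared laws, as in Al Mohamad et al. (2020), and successive orthogonal projections in the manner of Rogers (1958).

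**Corollary 2.** *Under Assumptions A and B, fix $\vartheta\in K$ and a set $J\subseteq B(\vartheta)$ of size $k\ge1$. For every $c>0$,*
$$
\limsup_{n\to\infty}\mathbb P_\vartheta(\tilde L_n^{(k)}>c)\le\mathbb P(\bar\chi_J^2>c)\le\pi_k(c),
$$
*where $\bar\chi_J^2$ is computed from $\Sigma_\vartheta$. The first inequality is an equality when $J=B(\vartheta)$.*

**Remark 2.** Theorem 1 is false for backward elimination. Already for $m=3$ and $k=2$, there is a sequence of pairs $(\Sigma,h)$ satisfying the null along which $\liminf\mathbb P(\tilde L^{(2)}>c)\ge1/2$ for every $c$. The algorithm first removes a node whose gap is small but positive, and it cannot undo that choice. The example is given at the end of Appendix A.

## 4 Discussion

In a regular HAC model, the number of nodes can be bounded from below with critical values that ignore both the information matrix and the nuisance nodes. Nothing in Theorems 1 and 3 is specific to copulas. They apply equally to the Gaussian limit of other regular models with nonnegative parameters, such as variance component models.

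The results have limits. The tree must be chosen independently of the data, the margins must be known, and the generator family must be correct. The supremum in Theorem 1(b) runs over all positive definite matrices, so the test can be conservative for a particular family.

For a given $\Sigma$, Theorem 3 suggests that $L^{(k)}\preceq\bar\chi_J^2$ whenever $J\subseteq B(h)$ and $|J|=k$. We have proved this at $h=0$. For other $h$ we have proved only the corresponding inequalities for the mean and for the probability of a positive value, and the full comparison remains open.

## A Proofs

**Notation.** After the change of variables $z\mapsto\Sigma^{-1/2}z$, we have $Z=h+W$ with $W\sim\mathcal N(0,I)$, and
$$
\mathcal A=\{x:\langle n_e,x\rangle\le0\text{ for all }e\in\mathcal E\},\qquad L(z)=\operatorname{dist}^2(z,\mathcal A_\circ)-\operatorname{dist}^2(z,\mathcal A).
$$
The vectors $n_e$ are linearly independent, and every independent family arises from some $\Sigma$. The set $B(x)$ now lists the constraints active at $x$. Let $F_B=\{x\in\mathcal A:B\subseteq B(x)\}$, and let $D_B$ be the cone generated by $\{n_e:e\in B\}$. The projection $\Pi$ onto $\mathcal A$ is characterized by
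$$
x=\Pi z\iff x\in\mathcal A\ \text{ and }\ z-x\in D_{B(x)}.\tag{A.1}
$$
The central object is the closed set
$$
S=\Pi^{-1}(\mathcal A_\circ)\supseteq\mathcal A_\circ,\qquad\text{with}\qquad\rho(z)=\operatorname{dist}(z,S).
$$

### Proof of Theorem 1(a)

We bound $L$ by $\rho^2$, describe the slices of $S$, and then reduce the Gaussian measure to dimension $\kappa$.

**Lemma 1.** *$L(z)\le\rho(z)^2$ for all $z$.*

*Proof.* Write $s\in S$ as $x+w$ with $x=\Pi s\in\mathcal A_\circ$. Then $\langle w,x\rangle=0$, and $\langle w,y\rangle\le0$ for all $y\in\mathcal A$. For such $y$,
$$
\|z-y\|^2\ge2\langle z-y,w\rangle-\|w\|^2\ge2\langle z,w\rangle-\|w\|^2 .
$$
Hence $L(z)\le\|z-x\|^2-2\langle z,w\rangle+\|w\|^2=\|z-s\|^2$. ∎

Say that $a\in S$ is *movable* in a subspace $V$ if there is a random unit vector $\xi\in V$, with finitely many values and mean zero, such that $a+t\xi\in S$ for all small $t>0$.

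**Lemma 2.** *Suppose that $a\in S$ is not movable in $V$. Then $\dim V\le\kappa$. If $\dim V=\kappa$, then $a\in\mathcal A$, and there is $y\in V$ such that $a+ty\in S\setminus\mathcal A$ for all small $t>0$.*

*Proof.* We may assume $V\ne\{0\}$. Let $x=\Pi a$ and $B=B(x)\in\mathcal H$, and write $a=x+\sum_{e\in B}\mu_en_e$. Split $B$ into $B_+=\{e:\mu_e>0\}$ and $B_0=B\setminus B_+$.

Let $P_+$ be the orthogonal projection onto the span of $\{n_e:e\in B_+\}$. For $e\in B_0$ put $\tilde n_e=n_e-P_+n_e$, and let $D$ be the cone generated by these vectors. For $y\in\mathbb R^p$, write its projection onto $D$ as $\Pi_Dy=\sum_{e\in B_0}\lambda_e\tilde n_e$ with $\lambda_e\ge0$, and put
$$
y'=y-P_+y-\Pi_Dy .
$$
Then $\langle n_e,y'\rangle=0$ for $e\in B_+$. For $e\in B_0$ we have $\langle n_e,y'\rangle\le0$, with equality if $\lambda_e>0$. By (A.1),
$$
\Pi(a+ty)=x+ty'\quad\text{for all small }t>0.\tag{A.2}
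$$

Put $r=\min(\kappa,|B|)-|B_+|\le|B_0|$. Call $y$ *admissible* if $\langle n_e,y'\rangle=0$ for at least $r$ indices $e\in B_0$. In that case the active set of $x+ty'$ either equals $B$ or has at least $\kappa$ elements. It therefore belongs to $\mathcal H$, so $a+ty\in S$ for small $t$.

The admissible vectors form a closed cone. Since $a$ is not movable, the convex hull of the admissible unit vectors of $V$ does not contain $0$. By separation, there is $\ell\in V$ such that
$$
\langle\ell,y\rangle<0\quad\text{for every nonzero admissible }y\in V.\tag{A.3}
$$
In particular $r\ge1$, since otherwise every vector would be admissible.

*Claim: every $r$-dimensional subspace $V'\subseteq V$ contains an admissible $y$ with $\Pi_Dy\neq0$.*

Let $P'$ be the orthogonal projection onto $V'$. If $y\in V'$ is orthogonal to every $\tilde n_e$, then both $y$ and $-y$ are admissible, so $y=0$ by (A.3). Hence the vectors $P'\tilde n_e$ span $V'$, and $P'D$ has nonempty interior in $V'$. Choose $b\in P'D$ outside the span of any $r-1$ of these vectors.

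Let $w$ minimize $\|w\|^2/2$ subject to $w\in D$ and $P'w=b$. The constraints are polyhedral, so there is a Lagrange multiplier $y\in V'$ such that $w$ minimizes $\|w\|^2/2-\langle y,w\rangle$ over $D$. This says that $w=\Pi_Dy$. Since $P'w=b$, at least $r$ of the coefficients $\lambda_e$ of $w$ are positive. Thus $y$ is admissible and $\Pi_Dy\ne0$, which proves the claim.

If $\dim V>r$, the claim applied inside $V\cap\ell^\perp$ contradicts (A.3). So $\dim V\le r\le\kappa-|B_+|$. If $\dim V=\kappa$, then $r=\kappa$ and $B_+=\emptyset$, so $a=x\in\mathcal A$. The claim with $V'=V$ gives an admissible $y$ with $y'\ne y$. By (A.2), $a+ty\in S\setminus\mathcal A$ for small $t$. ∎

**Lemma 3.** *Let $a\in S$, let $M:\mathbb R^\kappa\to\mathbb R^p$ be linear with operator norm at most one, and let $Y\sim\mathcal N(0,I_\kappa)$. Then $\mathbb P\{\rho(a+MY)>t\}\le\pi_\kappa(t^2)$ for all $t\ge0$.*

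*Proof.* Put $S'=\{y:a+My\in S\}$. This closed set contains $0$, and $\rho(a+My)\le\operatorname{dist}(y,S')$.

We first show that $S'$ meets every sphere centred at $0$. This is clear if $M$ has a nontrivial kernel. Otherwise let $V$ be the range of $M$, and suppose that $S'$ misses the sphere of radius $s$. Then the compact set
$$
T=S\cap\{a+My:\|y\|\le s\}
$$
is nonempty and lies in the relative interior of the ellipsoid. Among the points of $T$ farthest from $\mathcal A$, let $b$ have the largest norm.

Suppose that $b$ is movable in $V$. Then $b+\epsilon\xi\in T$ for small $\epsilon$. Since $\operatorname{dist}(\cdot,\mathcal A)$ is convex, Jensen's inequality shows that every value of $b+\epsilon\xi$ is also farthest from $\mathcal A$. But $\mathbb E\|b+\epsilon\xi\|^2>\|b\|^2$, a contradiction.

So $b$ is not movable. By Lemma 2, $b\in\mathcal A$ while $T$ contains a point outside $\mathcal A$. This contradicts the choice of $b$.

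Now compare $S'$ with the ray $R=\{y:y_1\ge0,\ y_2=\dots=y_\kappa=0\}$ on each sphere of radius $s$. If $s\le t$, the whole sphere is within distance $t$ of $S'$. If $s>t$, put $s'=(s^2-t^2)^{1/2}$. The part of the sphere within distance $t$ of $R$ is the cap $\{y_1\ge s'\}$, which is exactly the part within distance $t$ of $(s',0,\dots,0)$. As $S'$ contains a point of norm $s'$, its $t$-neighbourhood contains a rotated copy of this cap. Integrating over $s$ gives
$$
\mathbb P\{\operatorname{dist}(Y,S')>t\}\le\mathbb P\{\operatorname{dist}(Y,R)>t\}=\mathbb P\Big\{(Y_1)_-^2+\sum_{i\ge2}Y_i^2>t^2\Big\}=\pi_\kappa(t^2).\qquad∎
$$

The last step is a maximum principle that replaces the stochastic process in Klartag's argument. Let $\mathcal Q$ be the set of symmetric $p\times p$ matrices with eigenvalues in $[0,1]$.

**Lemma 4.** *Let $g$ be smooth and bounded, with bounded derivatives up to order three. Put $u(a,Q)=\mathbb E\,g(a+Q^{1/2}W)$. For every $h\in S$,*
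$$
u(h,I)\le\sup\{u(a,Q):a\in S,\ Q\in\mathcal Q,\ \operatorname{rank}Q\le\kappa\}.
$$

*Proof.* For $\epsilon>0$, the function
$$
U(a,Q)=u(a,Q)-\epsilon\{\|a-h\|^2+2\operatorname{tr}Q\}
$$
attains its maximum over $S\times\mathcal Q$ at some $(a,Q)$.

Suppose that $\operatorname{rank}Q>\kappa$. By Lemma 2, $a$ is movable in the range of $Q$. Let $\xi$ be the corresponding vector and $\Gamma=\mathbb E\,\xi\xi^\top$, so that $\operatorname{tr}\Gamma=1$. For small $t$ we have $Q_t=Q-t^2\Gamma\in\mathcal Q$.

Take $X\sim\mathcal N(a,Q_t)$, $\zeta\sim\mathcal N(0,\Gamma)$ and $\xi$ independent. Since $\xi$ and $\zeta$ have the same first two moments, Taylor's formula gives
$$
\mathbb E\,u(a+t\xi,Q_t)-u(a,Q)=\mathbb E\,g(X+t\xi)-\mathbb E\,g(X+t\zeta)=O(t^3).
$$
The expression in braces changes on average by $t^2-2t^2$. Hence
$$
\mathbb E\,U(a+t\xi,Q_t)=U(a,Q)+\epsilon t^2+O(t^3),
$$
which contradicts maximality for small $t$.

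So $\operatorname{rank}Q\le\kappa$, and $u(h,I)-2\epsilon p\le U(a,Q)\le u(a,Q)$. Let $\epsilon\to0$. ∎

To conclude, fix $t\ge0$ and $\eta>0$. Mollifying the indicator of $\{\rho>t+\eta\}$ gives a function $g$ as in Lemma 4 with
$$
\mathbf 1\{\rho>t+2\eta\}\le g\le\mathbf 1\{\rho>t\}.
$$
Every $Q\in\mathcal Q$ of rank at most $\kappa$ can be written as $MM^\top$ with $M$ as in Lemma 3. Since $h\in\mathcal A_\circ\subseteq S$, Lemmas 3 and 4 give $\mathbb P\{\rho(Z)>t+2\eta\}\le\pi_\kappa(t^2)$. Let $\eta\to0$ and apply Lemma 1. ∎

### Proof of Theorem 1(b)

Choose $B\notin\mathcal H$ of size $\kappa-1$ and $e_0\notin B$, and put $J=B\cup\{e_0\}\in\mathcal H$. If $\mathcal H$ has a minimal member of size $\kappa$, make these choices so that $J$ is that member.

Take $\Sigma$ block diagonal with one block for $J$. Set $h_e=0$ on $J$, and let $h_e\to\infty$ for the other $e\in\mathcal E$. With probability tending to one, $L$ equals the statistic of the $\kappa$-dimensional experiment for $J$, with mean zero. The null set there is the union of the faces $F_{J'}$ with $J'\subseteq J$ and $J'\in\mathcal H$. Each such $J'$ contains $e_0$, so the null set lies in the facet $F_{\{e_0\}}$. It is $\{0\}$ when $J$ is minimal.

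If $\kappa=1$, then $J$ is minimal and the statistic has tail $\pi_1$. If $\kappa\ge2$, write $\mathbb R^\kappa=\mathbb R\times\mathbb R\times\mathbb R^{\kappa-2}$. Let $b_e$, $e\in B$, be the vertices of a simplex centred at $0$ in $\mathbb R^{\kappa-2}$. Choose the block of $\Sigma$ so that the cone is generated by
$$
(\epsilon^2,-1,0)\ \text{ for }e_0,\qquad (0,1,\epsilon b_e)\ \text{ for }e\in B .
$$

This cone lies in the half-space $\{x\ge0\}$. A point $(x,y,s)$ with $x>0$ belongs to it if $y+x/\epsilon^2>0$ and $s/(\epsilon y+x/\epsilon)$ lies in the simplex. Both conditions hold for small $\epsilon$. So the cone tends to the half-space, while the facet $F_{\{e_0\}}$ tends to the ray $\{(0,y,0):y\ge0\}$.

At the observation $(x,y,s)$, the lower limit of the statistic as $\epsilon\to0$ is therefore at least $x_+^2+y_-^2+\|s\|^2$. When $J$ is minimal, the limit is $x_+^2+y^2+\|s\|^2$. Under the standard Gaussian law, these have tails $(\pi_\kappa+\pi_{\kappa-1})/2$ and $\pi_\kappa$. Fatou's lemma completes the proof. ∎

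### Proofs of Theorem 2 and Corollary 1

In this proof we use the original coordinates. By compactness, it suffices to consider $\vartheta_n\to\vartheta$ in $K\cap\boldsymbol\Theta_\circ$. Put $h_n=\sqrt n\,\vartheta_n\in\mathcal A_\circ$ and $W_n=n^{-1/2}\Sigma\nabla\ell_n(\vartheta_n)$, so that $W_n\rightsquigarrow W_\infty\sim\mathcal N(0,\Sigma)$.

By B1, both maximum likelihood estimators are consistent. By B3 and the convexity of $\boldsymbol\Theta$,
$$
\ell_n(\vartheta_n+x/\sqrt n)-\ell_n(\vartheta_n)=x^\top\Sigma^{-1}W_n-\tfrac12x^\top\Sigma^{-1}x+o_P(1)\|x\|^2,
$$
uniformly over feasible $x$ with $\|x\|\le\epsilon_n\sqrt n$, for any $\epsilon_n\to0$. The left side is nonnegative at both estimators, so they correspond to values $x=O_P(1)$.

The maximizers of the quadratic part over $\mathcal A-h_n$ and $\mathcal A_\circ-h_n$ are also $O_P(1)$, because both sets contain $0$. Near $\vartheta$, the sets $\boldsymbol\Theta$ and $\boldsymbol\Theta_\circ$ coincide with $\mathcal A$ and $\mathcal A_\circ$. Hence
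$$
L_n=L(h_n+W_n)+o_P(1).\tag{A.4}
$$

The two Mahalanobis distances that define $L$ are Lipschitz and vanish at $h_n$. So the functions $w\mapsto L(h_n+w)$ are equicontinuous on bounded sets. Using a Skorokhod representation of $W_n\rightsquigarrow W_\infty$, we get, for $0<\eta<c$,
$$
\mathbb P_{\vartheta_n}(L_n>c)\le\mathbb P\{L(h_n+W_\infty)>c-\eta\}+o(1)\le\pi_\kappa(c-\eta)+o(1).
$$
Letting $\eta\to0$ proves Theorem 2.

For the corollary, put $k=|B(\vartheta)|$. The event $\hat k_n<k$ implies $L_n^{(k)}>c_k$, and $k$ takes finitely many values. This gives the first claim. For fixed $\vartheta$ and $k'>k$, the null set of $\mathcal H_{k'}$ is closed and does not contain $\vartheta$. So $L_n^{(k')}\to\infty$ in probability by B1, which gives the second claim. ∎

### Proof of Theorem 3(a)

Put $j(z)=|B(\Pi z)|$. By (A.1), the cones $R_B=F_B+D_B$ tile $\mathbb R^p$, and $j=|B|$ in the interior of $R_B$. Each $R_B$ is a product, since $F_B$ and $D_B$ span complementary orthogonal subspaces. Thus
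$$
\mathbb P(sh+W\in R_B)=f_B(s)\,d_B(s),
$$
where the two factors are the probabilities that the corresponding components lie in $F_B$ and in $D_B$.

By the divergence theorem, the derivative of this probability in $s$ is a sum of fluxes through the facets of $R_B$. These facets are of two kinds.

- The facets $F_{B\cup\{e\}}+D_B$, $e\notin B$, are shared with $R_{B\cup\{e\}}$. Together they contribute $f_B'd_B$.
- The facets $F_B+D_{B\setminus\{e\}}$, $e\in B$, are shared with $R_{B\setminus\{e\}}$. Together they contribute $f_Bd_B'$.

Summing over $|B|\ge i$, the fluxes through interior facets cancel, and
$$
\frac{d}{ds}\mathbb P\{j(sh+W)\ge i\}=\sum_{|B|=i}f_B(s)\,d_B'(s),\qquad i\ge1.
$$
Let $h_B$ be the orthogonal projection of $h$ onto the span of $D_B$, and let $\varphi_B$ be the standard Gaussian density on that span. For $w\in D_B$ we have $\langle w,h_B\rangle=\langle w,h\rangle\le0$. So, for $s\ge0$,
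$$
d_B'(s)=\int_{D_B}\langle w-sh_B,h_B\rangle\,\varphi_B(w-sh_B)\,dw\le0 .
$$
Thus $j(sh+W)$ is stochastically nonincreasing in $s$.

As $s\to\infty$, the constraints outside $B(h)$ become inactive and the law of $j(sh+W)$ tends to that of $N_{B(h)}$. Hence $N_{B(h)}\preceq|\hat B|$. Now apply the same monotonicity to the cone with constraints $B(h)$, along a vector whose active set is $J$. Comparing $s=0$ with $s\to\infty$ gives $N_J\preceq N_{B(h)}$. Therefore $N_J\preceq|\hat B|$, and
$$
\mathbb P(L^{(k)}>0)=\mathbb P(|\hat B|<k)\le\mathbb P(N_J<k)=\mathbb P(\bar\chi_J^2>0).
$$

For the mean, write $L=L^{(k)}$. Suppose that $L(z)>0$, and let $x$ be a nearest point to $z$ in $\mathcal A_\circ$. We claim that $|B(x)|=k$. Otherwise one could move from $x$, without leaving $\mathcal A_\circ$, in any direction that releases at most one active constraint. These directions generate the tangent cone of $\mathcal A$ at $x$. So $z-x$ would lie in $D_{B(x)}$, giving $x=\Pi z$ and $L(z)=0$.

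It follows that, near $z$, the function $\operatorname{dist}^2(\cdot,\mathcal A_\circ)$ is at most the squared distance to a subspace of codimension $k$, with equality at $z$. Its Laplacian is thus at most $2k$ almost everywhere on $\{L>0\}$. The Laplacian of $\operatorname{dist}^2(\cdot,\mathcal A)$ equals $2j$ almost everywhere, and that of $L$ vanishes almost everywhere on $\{L=0\}$.

Moreover, $L-\|\cdot\|^2$ is concave, so the singular part of the measure $\Delta L$ is nonpositive. Hence $\Delta L\le2(k-j)_+$ in the sense of distributions. Since $L(h)=0$ and $L$ has at most quadratic growth, the heat equation gives
$$
\mathbb E\,L(h+W)\le\int_0^1\mathbb E\{k-j(h+\sqrt t\,W)\}_+\,dt .
$$
Finally, $j(h+\sqrt t\,W)=j(h/\sqrt t+W)\succeq N_J$. The right side is therefore at most $\mathbb E(k-N_J)=\mathbb E\bar\chi^2_J$. ∎

### Proof of Theorem 3(b)

We have $L^{J'}=0$ exactly when $J'\subseteq\hat B$. So the algorithm removes the nodes of $\hat B$ first, and $\tilde L^{(k)}=0$ if $|\hat B|\ge k$.

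Suppose that the current set is $J'\supseteq\hat B$, that the current fit $v$ lies in the relative interior of $F_{J'}$, and that $Z-v$ is orthogonal to $F_{J'}$. This holds for $J'=\hat B$. Then
$$
L^{J'\cup\{e\}}-L^{J'}=\operatorname{dist}^2(v,F_{J'\cup\{e\}}).
$$
The next fit is thus a point where the largest ball in $F_{J'}$ centred at $v$ touches the relative boundary. A ball has only one supporting hyperplane at such a point. So the new fit is the orthogonal projection of $v$ onto the nearest bounding hyperplane, and it lies in the relative interior of the new face. The argument can therefore be repeated. The distances to two different hyperplanes are distinct linear functions of $Z$, so ties at these steps have probability zero.

Fix $B$ with $r=k-|B|\ge1$, and fix distinct nodes $e_1,\dots,e_r\notin B$. Put $J_i=B\cup\{e_1,\dots,e_i\}$ and $V_i=\operatorname{span}F_{J_i}$. Decompose $Z=x+y+w$ with $x\in V_r$, $y\in V_0\cap V_r^\perp$ and $w\in V_0^\perp$. As $h=0$, these components are independent, and $\|y\|^2\sim\chi_r^2$ is independent of $y/\|y\|$.

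For $e\notin J_i$, let $\delta_{i,e}(z)$ be the signed distance within $V_i$ from the projection of $z$ to the hyperplane of constraint $e$. It is linear in $z$, and we take it positive on the feasible side. Up to a null set, the event that $\hat B=B$ and the algorithm then removes $e_1,\dots,e_r$ is
$$
w\in D_B,\qquad 0<\delta_{i,e_{i+1}}(x+y)\le\delta_{i,e}(x+y)\quad\text{for }0\le i<r,\ e\notin J_i .
$$
On this event $\tilde L^{(k)}=\|y\|^2$ and $x\in F_{J_r}$, so that $0=\delta_{i,e_{i+1}}(x)\le\delta_{i,e}(x)$.

By linearity, the displayed inequalities persist when $y$ is replaced by $\lambda y$ with $0<\lambda\le1$. Given $x$, $w$ and $y/\|y\|$, the event therefore only restricts $\|y\|$ from above. Conditionally on it, $\tilde L^{(k)}\preceq\chi^2_r$. Averaging over $e_1,\dots,e_r$ proves the first statement. The second follows from $N_J\preceq|\hat B|$. ∎

### Proof of Corollary 2

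If $J'\not\subseteq B(\vartheta)$, the statistic $L_n^{J'}$ diverges in probability by B1. By (A.4), the statistics with $J'\subseteq B(\vartheta)$ converge jointly to those of the Gaussian experiment with constraint set $B(\vartheta)$ and $h=0$. In particular, with probability tending to one, the algorithm removes only nodes of $B(\vartheta)$.

If an elimination order is valid for each member of a convergent sequence of such vectors of statistics, then it is valid for the limit. By the preceding proof, all valid orders almost surely give the same final value in the limit. Hence $\tilde L_n^{(k)}\rightsquigarrow\tilde L^{(k)}$, and Theorem 3(b) gives the first inequality. When $J=B(\vartheta)$, the limit is $\bar\chi_J^2$ itself. The second inequality is Theorem 1(a) with constraint set $J$. ∎

### The example in Remark 2

In $\mathbb R^3$, take
$$
n_1=(\epsilon,1,0),\quad n_2=(-\epsilon,1,0),\quad n_3=(0,-1,-\epsilon^2),\quad h=(0,0,\epsilon^{-3/2}).
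$$
Then $B(h)=\{1,2\}$, so $\mathcal H_2$ holds. Fix $W$ with $W_2<0$ and let $\epsilon\to0$. Eventually $Z=h+W$ violates constraint 3. Its projection $v$ onto the plane of that constraint has $v_1=W_1$ and $v_2\sim-\epsilon^{1/2}$, so it satisfies constraints 1 and 2 strictly. Thus $\hat B=\{3\}$.

Backward elimination must then end on $F_{\{1,3\}}$ or $F_{\{2,3\}}$. On both faces $|z_1|=\epsilon z_3$, so their distance from $v$ is asymptotic to $\epsilon^{-1/2}$. Hence $\tilde L^{(2)}\to\infty$ on the event $\{W_2<0\}$, which has probability $1/2$.

## B Example: Frank and Ali–Mikhail–Haq HACs

We verify Assumptions B for an arbitrary tree, using the node parameters as coordinates. The two generators have the form $\psi_\theta(t)=g_\theta(e^{-t})$, with
$$
g_\theta(s)=-\theta^{-1}\ln\{1-(1-e^{-\theta})s\}\qquad\text{and}\qquad g_\theta(s)=\frac{(1-\theta)s}{1-\theta s},
$$
respectively. Both $g_\theta$ and its inverse map $[0,1]$ onto itself, have positive derivative, and are jointly smooth on a neighbourhood of $\Theta\times[0,1]$. The copula at a node is $g_\theta\{\prod_ig_\theta^{-1}(u_i)\}$. Hence $C_\theta(u)$ is smooth on a neighbourhood of $\boldsymbol\Theta\times[0,1]^d$.

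**Positivity of the density.** For $\theta\le\eta$, the composition $g_\theta^{-1}\circ g_\eta$ equals
$$
\frac{1-\{1-(1-e^{-\eta})s\}^{\theta/\eta}}{1-e^{-\theta}}\qquad\text{and}\qquad g_{(\eta-\theta)/(1-\theta)}(s)
$$
in the two families. Like $g_\theta$ itself, each of these is a power series with nonnegative coefficients, zero constant term, positive linear term and radius of convergence greater than one.

Put $s_i=g_{\theta_v}^{-1}(u_i)$, where $v$ is the parent of leaf $i$. Then $C_\theta(u)$ is a power series in $s_1,\dots,s_d$ with nonnegative coefficients, and the coefficient of $s_1\cdots s_d$ is positive. So $c_\theta(u)>0$ on the closed cube. Therefore $\ln c_\theta(u)$ and its derivatives are continuous and bounded on $\boldsymbol\Theta\times[0,1]^d$.

**Identifiability and invertibility of the information.** For each node $v$, choose two leaves whose last common ancestor is $v$. Their bivariate margin is Archimedean with parameter $\theta_v$, and its density at $(0,0)$ is $1/g_{\theta_v}'(0)$. This equals $\theta_v/(1-e^{-\theta_v})$ in the Frank family and $1/(1-\theta_v)$ in the Ali–Mikhail–Haq family. Both functions have positive derivative, so $\theta$ is identifiable.

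Suppose that $x^\top\nabla_\theta c_\theta\equiv0$. Integrating out all but these two leaves and evaluating at $(0,0)$ gives $x_v=0$ for every $v$. So the Fisher information is positive definite, and it is continuous in $\theta$. Let $\Sigma_\vartheta$ be its inverse.

**Conditions B1–B3.** The bounded derivatives give the Bartlett identities, and B2 follows from Lindeberg's theorem. They also give laws of large numbers for $\ell_n/n$ and $\nabla^2\ell_n/n$ that are uniform in both the argument and the true parameter. The second of these yields B3. By identifiability and compactness, the Kullback–Leibler divergence is bounded away from zero on $\{\|\theta-\vartheta\|\ge\epsilon\}$, so the first yields B1. ∎
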